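\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbb{SO}}
\newcommand{\SE}{\mathbb{SE}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\w}{\mathbf{w}}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\begin{center}
\section*{Structural Controllability on $\SE(n)$ without Lie Brackets}
\end{center}

\begin{abstract}
The zero pattern of a driftless bilinear system on the special Euclidean group determines a graph with solid and broken edges.
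Dilip and Athalye showed that structural controllability of the pattern, with any number of inputs allowed, is equivalent to completeness of a transitive closure of this graph, and also to connectedness of both the graph and its solid part.
We give a short proof of their theorem which uses neither Lie brackets nor the Lie algebraic rank condition.
Necessity comes from an invariant coordinate subspace.
Sufficiency comes from an Euler angle factorization, applied once per vertex, which treats rotations and translations together.
The same argument gives their criterion for structural accessibility when the drift lies in the pattern.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a large interconnected system, one often knows which links are present without knowing their weights.
Structural controllability asks what this information alone says about the possibility of steering the system.
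The question was posed, and answered in terms of graphs, for linear systems in \cite{Lin}.
Driftless bilinear systems were treated in \cite{Tsope}.

The usual starting point for bilinear systems is the Lie Algebraic Rank Condition (LARC) \cite{JurdSuss}: a driftless system on a connected Lie group is controllable exactly when its input matrices generate the Lie algebra of the group.
Brackets are then translated into combinatorial operations.
On $\SO(n)$, this was done with permutations in \cite{ZhangLi} and with graph closures in \cite{Cheng,Wang}.
Controllability on $\SE(n)$ was related to that of the rotational and translational components in \cite{Ensemble}.
The structurally controllable patterns on $\SE(n)$ were characterized by Dilip and Athalye \cite[Th.~3.1]{DA}.

\subsection{Motivation and Contribution}
The proof in \cite{DA} has three layers.
The LARC replaces the control problem by an algebraic one; a table of brackets describes the derived distributions of the pattern; and an induction, with two inclusions and separate cases for solid and broken edges, identifies each distribution with a stage of the transitive closure.
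The graph theoretic proofs for $\SO(n)$ in \cite{Cheng,Wang} follow the same plan.
In each of them, the existence of a steering input is left to the LARC.

We prove the full theorem of \cite{DA} (Theorem \ref{thm:main}) without any of these layers.
The idea is to climb the chain of groups
\[
\{I\}=\SO(1)\subset\SO(2)\subset\cdots\subset\SO(n)\subset\SE(n)
\]
using one edge per step.
The broken edge needed for the last step is used exactly as the solid edges are used before it.
Apart from matrix multiplication, the proof needs only the completion of a unit vector to an orthonormal basis and the unique solvability of linear differential equations.
It also produces the steering input.
The accessibility criterion of \cite{DA}, for a drift in the same pattern, follows in a few more lines (Theorem \ref{thm:access}).

The ingredients are classical.
Euler angles for $\SO(n)$ go back to \cite{Hurwitz}, and the generation of $\SO(n)$ by one-parameter subgroups was studied in \cite{Crouch}.
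The closest bracket-free argument that we know is the diagonalization of a unitary matrix by Givens rotations along a spanning tree \cite{OLeary}, \cite[Lem.~II.1]{Brennen}; see Remark \ref{rmk:euler}.
Invariant coordinate subspaces are the standard obstruction in structural control, already present in \cite{Lin}.
Our contribution is the short proof on $\SE(n)$ built from these ideas.

\subsection{Organization}
Section \ref{sec:prelim} recalls the setting of \cite{DA}.
Section \ref{sec:main} proves the two theorems and works through two examples, and Section \ref{sec:conclusion} concludes.
The only auxiliary lemma is proved in the Appendix.

\subsection{Notation}
Throughout, $n\ge1$.
The standard basis of $\R^{n+1}$ is $\e_1,\ldots,\e_{n+1}$, and $E_{ik}:=\e_i\e_k^\top$.
The entries of a matrix $X$ are $X(i,k)$.
Graphs are simple and undirected, and the vertices of a path are distinct.

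\section{Problem Statement and Preliminaries}
\label{sec:prelim}

\subsection{Bilinear Systems on $\SE(n)$}
The special Euclidean group is
\[
\SE(n)=\left\{\begin{bmatrix}Q&\mathbf v\\ \mathbf 0^\top&1\end{bmatrix}\;\middle|\; Q\in\SO(n),\ \mathbf v\in\R^n\right\}.
\]
The standard basis of its Lie algebra is indexed by the pairs $1\le i<k\le n+1$:
\[
A_{ik}:=\begin{cases}E_{ik}-E_{ki},&\text{if }k\le n,\\ E_{ik},&\text{if }k=n+1.\end{cases}
\]
The matrix $\exp(tA_{ik})\in\SE(n)$ is a rotation of the $(i,k)$ coordinate plane in the first case, and a translation along the $i^{\rm th}$ axis in the second. In particular,
\begin{equation}
\label{eq:exp}
\exp(tA_{ik})\,\e_k=\begin{cases}(\sin t)\,\e_i+(\cos t)\,\e_k,&\text{if }k\le n,\\ t\,\e_i+\e_k,&\text{if }k=n+1.\end{cases}
\end{equation}

For $B_0,\ldots,B_m$ in this Lie algebra, consider
\begin{equation}
\label{eq:system}
\dot X(t)=\bigg(B_0+\sum_{r=1}^m u_r(t)B_r\bigg)X(t),\qquad X(0)=X_0\in\SE(n).
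\end{equation}
The inputs take arbitrary real values; any class of locally integrable inputs containing the piecewise constant ones may be used.
The system is \emph{driftless} if $B_0=0$.
Let $\cA(X_0)$ be the set of states attained from $X_0$ at some time $t\ge0$.
The system is \emph{controllable} if $\cA(X_0)=\SE(n)$ for every $X_0$, and \emph{accessible} if $\cA(X_0)$ has nonempty interior in $\SE(n)$ for every $X_0$.

\subsection{Structural Controllability and Accessibility}
A set $\Lambda\subseteq\{1,\ldots,n\}\times\{1,\ldots,n+1\}$ defines the \emph{pattern}
\[
\cB_\Lambda:=\Span\{A_{ik}\mid (i,k)\in\Lambda,\ i<k\}.
\]
\begin{definition}
We call $\cB_\Lambda$ structurally controllable if some choice of $m\ge1$ and $B_1,\ldots,B_m\in\cB_\Lambda$ makes \eqref{eq:system} controllable with $B_0=0$.
We call it structurally accessible if some choice of $m\ge1$ and $B_0,\ldots,B_m\in\cB_\Lambda$ makes \eqref{eq:system} accessible.
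\end{definition}

\subsection{Preliminaries}
The problem is to read these properties from the following graphs, introduced in \cite{DA}.
\begin{definition}
The graph $\cG=\cG(\cB_\Lambda)$ has vertices $1,\ldots,n+1$ and an edge for each $(i,k)\in\Lambda$ with $i<k$.
An edge is broken if it contains $n+1$, and solid otherwise.
The subgraph induced on $\{1,\ldots,n\}$ is denoted by $\cG_s$; in \cite{DA} it is written $\cG(\cB_\Lambda(1:n,1:n))$.
\end{definition}
\begin{definition}
\label{def:closure}
Put $\cG^{(0)}=\cG$.
Obtain $\cG^{(l)}$ from $\cG^{(l-1)}$ by adding the edge $(i,k)$ whenever $i\ne k$ and $\cG^{(l-1)}$ has edges $(i,j),(j,k)$ which are not both broken.
The added edge is solid if both are solid, and broken otherwise.
The transitive closure of $\cG$ is $\cG^{(n)}$.
\end{definition}
At every stage, the broken edges are still those containing $n+1$.
Hence ``not both broken'' just means that the middle vertex $j$ is at most $n$.

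\section{Main Results}
\label{sec:main}

The following is \cite[Th.~3.1]{DA}.
\begin{theorem}
\label{thm:main}
For every pattern $\cB_\Lambda$ with graph $\cG$, the three conditions below are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\cB_\Lambda$ is structurally controllable.
\item The transitive closure $\cG^{(n)}$ is complete.
\item Both $\cG$ and $\cG_s$ are connected.
\end{enumerate}
\end{theorem}
\begin{proof}
$(i)\Rightarrow(ii)$: Fix vertices $j<k$.
Let $S$ consist of the last vertices of all paths in $\cG$ of the form
\begin{equation}
\label{eq:path}
k=i_0,\ i_1,\ \ldots,\ i_d\qquad\text{with } d\ge0 \text{ and } i_1,\ldots,i_d\le n.
\end{equation}
For $B\in\cB_\Lambda$, the vector $B\e_i$ involves only those $\e_p$ for which $p\le n$ is a neighbor of $i$.
Thus $W:=\Span\{\e_i\mid i\in S\}$ is invariant under $\cB_\Lambda$.
Since $\e_k\in W$, every trajectory starting at $I$ satisfies $X(t)\e_k\in W$.
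By $(i)$, one of them reaches $\exp(A_{jk})$, whose $(j,k)$ entry is nonzero by \eqref{eq:exp}.
Hence $j\in S$.
Along a path \eqref{eq:path} ending at $j$, Definition \ref{def:closure} gives successively $(k,i_l)\in\cG^{(l-1)}$ for $l=1,\ldots,d$.
As $d\le n$, we get $(j,k)\in\cG^{(n)}$.

$(ii)\Rightarrow(iii)$: The ends of an added edge were already joined by a path, and the ends of an added solid edge by a solid path.
So taking the closure changes the components of neither $\cG$ nor $\cG_s$.

$(iii)\Rightarrow(i)$: Renumber $1,\ldots,n$ in the order of a breadth first search of $\cG_s$.
This permutation of coordinates preserves $\SE(n)$ and permutes the $A_{ik}$ up to sign.
Now every vertex $k\ge2$ has a neighbor $i<k$; for $k=n+1$, this holds because $\cG$ is connected.

Let $B_1,\ldots,B_m$ be the matrices $A_{ik}$ of the edges of $\cG$, and let $\cR$ be the set of finite products of the matrices $\exp(tB_r)$, $t\in\R$.
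Switching on one constant input at a time steers $X_0$ to any point of $\cR X_0$.
So it suffices to show that $\SE(n)\subseteq\cR$. Put
\begin{equation}
\label{eq:chain}
H_k:=\{\diag(Q,I_{n+1-k})\mid Q\in\SO(k)\}\quad(1\le k\le n),\qquad H_{n+1}:=\SE(n).
\end{equation}
For $k\ge2$ and a neighbor $i<k$, Lemma \ref{lem:euler} writes every element of $H_k$ as $P\exp(tA_{ik})P'$ with $P,P'\in H_{k-1}$.
Thus $H_{k-1}\subseteq\cR$ implies $H_k\subseteq\cR$.
Starting from $H_1=\{I\}$, we obtain $H_{n+1}\subseteq\cR$.
\end{proof}

We illustrate the proof on the two patterns used as examples in \cite{DA}.
\begin{example}
Let $n=3$ and $\Lambda=\{(1,2),(2,3),(1,4)\}$. The three steps of the induction are
\[
H_2=\exp(\R A_{12}),\qquad H_3=H_2\exp(\R A_{23})H_2,\qquad \SE(3)=H_3\exp(\R A_{14})H_3.
\]
The second identity is the usual description of a rotation by Euler angles.
The third says that any rigid motion can be made by turning, moving along the first axis, and turning again.
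\end{example}

\begin{example}
Let $n=3$ and $\Lambda=\{(1,2),(1,4),(3,4)\}$.
For $k=3$ we have $S=\{3\}$, so the third column of every trajectory from $I$ stays in $\Span\{\e_3\}$.
Hence $\exp(A_{13})$ is never attained, and the pattern is not structurally controllable.
\end{example}

The same proof covers systems with drift and gives \cite[Th.~3.2]{DA}.
\begin{theorem}
\label{thm:access}
Structural accessibility of $\cB_\Lambda$, with the drift $B_0$ chosen in $\cB_\Lambda$, is equivalent to completeness of $\cG^{(n)}$.
\end{theorem}
\begin{proof}
If $\cG^{(n)}$ is complete, take $B_0=0$ and apply Theorem \ref{thm:main}.

Conversely, take an accessible system with $B_0,\ldots,B_m\in\cB_\Lambda$ and fix $j<k$.
The argument for $(i)\Rightarrow(ii)$ applies once we find a matrix in $\cA(I)$ with nonzero $(j,k)$ entry.
Let $Y$ be an interior point of $\cA(I)$.
If $Y(j,k)=0$, then $Y(i,k)\ne0$ for some $i\ne j$, since $Y$ is invertible.
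Let $A=A_{ji}$ if $j<i$, and $A=-A_{ij}$ otherwise.
The $j^{\rm th}$ row of $A$ is $\e_i^\top$, so the $(j,k)$ entry of $\exp(tA)Y$ has derivative $Y(i,k)\neq0$ at $t=0$.
For small $t\ne0$, this entry is nonzero and $\exp(tA)Y\in\cA(I)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
The graph criteria of \cite{DA} for a single pattern on $\SE(n)$ can be proved directly in the group.
An edge missing from the closure yields a matrix entry which stays zero along every trajectory from $I$.
When no edge is missing, $n-1$ solid edges and one broken edge of $\cG$ generate all rigid motions.
These $n$ edges form one of the sparsest patterns described in \cite[Th.~4.1]{DA}.

\appendix
\section{Appendix}
\subsection*{Auxiliary Result}
The groups $H_k$ are those of \eqref{eq:chain}.
\begin{lemma}
\label{lem:euler}
Let $1\le i<k\le n+1$. Every $X\in H_k$ equals $P\exp(tA_{ik})P'$ for some $P,P'\in H_{k-1}$ and $t\in\R$.
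\end{lemma}
\begin{proof}
Write $X\e_k=\w+c\,\e_k$ with $\w\in\Span\{\e_1,\ldots,\e_{k-1}\}$.
Choose an orthonormal basis of this span such that $\w$ is a multiple of its $i^{\rm th}$ vector, and negate that vector if necessary to make the basis positively oriented.
This gives $P\in H_{k-1}$ and $s\in\R$ with
\[
X\e_k=P(s\,\e_i+c\,\e_k).
\]
If $k\le n$, then $s^2+c^2=1$; if $k=n+1$, then $c=1$.
In either case, \eqref{eq:exp} gives $t$ with $s\,\e_i+c\,\e_k=\exp(tA_{ik})\e_k$.
Hence $P':=\exp(-tA_{ik})P^{-1}X$ lies in $H_k$ and fixes $\e_k$, which means that $P'\in H_{k-1}$.
\end{proof}

\begin{remark}
\label{rmk:euler}
Lemma \ref{lem:euler} is the classical Euler (or Cartan $KAK$) factorization for the sphere and for Euclidean space.
The elimination in \cite[Lem.~II.1]{Brennen} orders the vertices in a similar way.
It then traverses a re-rooted tree for each column and leaves a diagonal matrix to be handled separately.
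Neither step is needed here, because the whole group $H_{k-1}$ is available when vertex $k$ is reached.
The price is a longer input: our induction uses up to $2^n-1$ constant pieces, whereas elimination uses quadratically many rotations.
Adding one vertex at a time also appears, at the level of Lie algebras and together with the LARC, in \cite[Th.~3.4]{Cheng}.
\end{remark}

\end{document}
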